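\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Universality of Stochastic Deep Networks by Concatenation of Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning problems call for networks whose inputs and outputs are probability measures. A theorem of de Bie, Peyr\'e and Cuturi states that three of their elementary blocks, together with a uniform noise, approximate every continuous map between probability measures on compact Euclidean sets. We give a short proof of this theorem. A single output law can be approximated by drawing a random point on a loop based at the origin. Running through several such loops in turn produces any positive mixture of their laws exactly, by a formula which is continuous in the weights. One finite cover of the space of inputs then gives the whole network. The proof uses no discretization of the input, no transport map, no Stone--Weierstrass theorem and no extension theorem, and a scalar noise is enough.
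\end{abstract}

\section{Introduction}

Point clouds, particle systems and populations are naturally described by probability measures, and predicting one from another means learning a map between spaces of measures. The stochastic deep networks of \citet{debie} were designed for this purpose. Their main guarantee, Theorem~1 of that paper, is universality for the convergence in law. It is achieved by a network which averages finitely many features of its input, processes the resulting vector, and uses it to shape a uniform noise.

Our goal is to prove this theorem as directly as possible. For one fixed input the problem is easy, since the network can ignore the input and send the noise along a suitable curve. By continuity the same curve serves all nearby inputs, and by compactness finitely many curves serve all inputs. The difficulty is to pass continuously from one curve to another, because averaging curves does not average their laws. It disappears if the curves are \emph{loops with a common base point}. The network can then run through all of them, spending nearly all of its time on those which suit the input.

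\subsection{Previous works}

\paragraph{Discretizing both sides.}
\citet{debie} project the input and output measures on finite element grids, which induces a map between two simplices. They then transport the noise onto a mixture of a discrete measure and the uniform one, and add up three errors. The continuity of the last block is derived from the regularity of optimal or Dacorogna--Moser transport maps. In the November 2018 version, this step treats the mixture as having a density, although it has atoms. We keep their architecture and use none of their lemmas.

\paragraph{Reduction to finitely many statistics.}
For real-valued functions of a measure, this reduction follows from the Stone--Weierstrass theorem, see \citet{pevny}. For measure-valued maps, \citet{wang} combine a finite separation lemma, uniform continuity, a partition of unity gluing local approximations, and Dugundji's extension theorem. Their network returns weights on fixed atoms, so it does not provide the block which shapes the noise.

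\paragraph{Continuous samplers.}
Push-forwards by maps which depend on the input measure are studied by \citet{lavenant} and \citet{furuya}. The proof of Theorem~3.6 in the latter paper contains the simplest such construction that we know. A partition of unity on the output space gives discrete approximations whose weights are continuous in the input. These are sampled by a step function whose jumps move with the input, and the jumps are then smoothed, with an error controlled uniformly. This sampler depends on the whole input measure. Combining it with one of the reductions above gives the shortest proof of the theorem that we can assemble from the literature.

\paragraph{Mixtures and curves.}
Our ingredients have a long history. Softmax selection among local models is the mixture of experts of \citet{jacobs}, and \citet{kratsios} uses mixtures of fixed measures to approximate measure-valued maps. The generation of a fixed law from a scalar noise by a piecewise affine curve is studied by \citet{bailey}, \citet{perekrestenko} and \citet{yang}. Choosing a component of a mixture with a uniform variable, and rescaling that variable to use it again, is a standard simulation device \citep{devroye}. Concatenation of based loops is the product of elementary homotopy theory \citep{hatcher}.

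\subsection{Contributions}

Our contribution is a combination of these ingredients which removes the parameter-dependent approximations of the arguments above.
\begin{itemize}
\item Discretization and smoothing are applied to \emph{one fixed measure} at a time (Proposition~\ref{prop-one}). The choices made need no continuity or uniformity in that measure.
\item The sampler is a closed formula whose law is known \emph{exactly} (Proposition~\ref{prop-mix}). There are no moving jumps to smooth and no transition regions to estimate.
\item The reduction to finitely many statistics is no longer a separate step. The features are the test functions which define the sets of a finite cover.
\end{itemize}
The error is then bounded in one line. The same proof applies to all distances $W_p$ with $p<\infty$ and to compact families of measures with unbounded supports (Section~\ref{sec-ext}). Like the theorem itself, it is qualitative and gives no bound on the widths of the blocks.

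\subsection{Notations}

For a compact set $\Xx\subset\RR^q$, we write $\Pp(\Xx)$ for the Borel probability measures carried by $\Xx$. As in \citet{debie}, random vectors with the same law are identified, so that a map between random vectors is a map between laws. The norm $\|\cdot\|$ is Euclidean. For a bounded Borel map $S:[0,1]\to\RR^r$, we denote by $\nu_S$ the law of $S(t)$ when $t$ is uniform on $[0,1]$.

\section{Blocks and Loops}

This section recalls the layers of the network and introduces the map used in the last of them.

\subsection{Elementary Blocks}

\begin{defn}[Elementary block, after \citealp{debie}]
A continuous map $f:\RR^q\times\RR^q\to\RR^n$ acts on a bounded random vector $X$ of law $\alpha$ by
\[
T_f(X)=\int f(X,x')\dd\alpha(x').
\]
\end{defn}

\begin{rem}[Two special cases]\label{rem-blocks}
If $f(x,x')=\Phi(x')$, then $T_f(X)$ is the deterministic vector $\int\Phi\dd\alpha$, which equals $\Phi(a)$ when $X$ is a constant $a$. If $f(x,x')=H(x)$, then $T_f(X)=H(X)$. We use no other blocks.
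\end{rem}

\subsection{Concatenation of Loops}

\begin{defn}[Loops and concatenation]
A \emph{loop} is a continuous map $\gamma:\RR\to\RR^r$ which vanishes outside $(0,1)$. Given loops $\gamma_1,\dots,\gamma_m$ and weights $b_1,\dots,b_m>0$ of sum $1$, their \emph{concatenation} is
\begin{equation}\label{eq-concat}
\Gamma(b,t)=\sum_{j=1}^m\gamma_j\Big(\frac{t-s_{j-1}}{b_j}\Big),\qquad t\in\RR,
\end{equation}
where $s_0=0$ and $s_j=b_1+\dots+b_j$.
\end{defn}

\begin{rem}[Continuity]\label{rem-cont}
Since the weights are positive, each term of~\eqref{eq-concat} is a composition of continuous maps. Thus $\Gamma$ is jointly continuous in $(b,t)$.
\end{rem}

\section{Theoretical Analysis}

We recall the textbook facts that we need, prove two properties of loops, and deduce the theorem.

\subsection{Topology on Measures}

\paragraph{Wasserstein distance.}
The distance $W_1(\beta,\nu)$ is the infimum of $\int\|y-y'\|\dd\pi(y,y')$ over the couplings $\pi$ of $\beta$ and $\nu$. For a compact set $\Xx$, the space $\Pp(\Xx)$ is compact for the topology of the convergence in law, and $W_1$ metrizes this topology \citep[Chapter~6]{villani}. If $\pi_j$ couples $\beta$ with $\nu_j$ and $b$ is a probability vector, then $\sum_jb_j\pi_j$ couples $\beta$ with $\sum_jb_j\nu_j$. Hence
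\begin{equation}\label{eq-convex}
W_1\Big(\beta,\sum_jb_j\nu_j\Big)\le\sum_jb_j\,W_1(\beta,\nu_j).
\end{equation}

\paragraph{Neighborhoods.}
By definition of the topology, every neighborhood of $\alpha_0\in\Pp(\Xx)$ contains a set $\{\alpha:\|\int\psi\dd\alpha-\int\psi\dd\alpha_0\|<\eta\}$, with $\eta>0$ and $\psi:\RR^q\to\RR^k$ bounded and continuous, for some $k$. Setting $\varphi=\frac2\eta(\psi-\int\psi\dd\alpha_0)$, we write this set as
\begin{equation}\label{eq-nbhd}
\Big\{\alpha\in\Pp(\Xx):\Big\|\int\varphi\dd\alpha\Big\|<2\Big\},\qquad\text{where}\quad\int\varphi\dd\alpha_0=0.
\end{equation}

\subsection{Laws Generated by Loops}

\begin{prop}[One measure]\label{prop-one}
Let $\Yy\subset\RR^r$ be compact, $\beta\in\Pp(\Yy)$ and $\eta>0$. There is a loop $\gamma$ with $W_1(\beta,\nu_\gamma)<\eta$.
\end{prop}

\begin{proof}
Split $\Yy$ into finitely many nonempty Borel sets $B_i$ of diameter at most $\eta/2$, and pick $y_i\in B_i$. Let $S=\sum_iy_i\mathbf 1_{I_i}$, where the $I_i\subset(0,1)$ are disjoint open intervals of lengths $\beta(B_i)$. Moving the mass of each $B_i$ to $y_i$ shows that $W_1(\beta,\nu_S)\le\eta/2$. Replacing each $\mathbf 1_{I_i}$ by a continuous trapezoid of height $1$ which vanishes outside $I_i$ gives a loop $\gamma$. If the sides are steep enough, then $W_1(\nu_S,\nu_\gamma)\le\int_0^1\|S(t)-\gamma(t)\|\dd t<\eta/2$.
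\end{proof}

\begin{prop}[Concatenation mixes laws]\label{prop-mix}
The concatenation~\eqref{eq-concat} satisfies $\nu_{\Gamma(b,\cdot)}=\sum_jb_j\nu_{\gamma_j}$.
\end{prop}

\begin{proof}
On $[s_{j-1},s_j]$, all the terms of~\eqref{eq-concat} other than the $j$-th vanish. For any continuous $\chi:\RR^r\to\RR$, the substitution $t=s_{j-1}+b_jv$ on this interval therefore gives
\[
\int_0^1\chi(\Gamma(b,t))\dd t=\sum_jb_j\int_0^1\chi(\gamma_j(v))\dd v.\qedhere
\]
\end{proof}

\subsection{Approximation Theorem}

Fix any $d\ge1$, and let $\Lambda:X\mapsto(X,U)$ append an independent vector $U$, uniform on $[0,1]^d$.

\begin{thm}[\citealp{debie}, Theorem~1]\label{thm-main}
Let $\Xx\subset\RR^q$ and $\Yy\subset\RR^r$ be compact, let $\Ff:\Pp(\Xx)\to\Pp(\Yy)$ be continuous for the convergence in law, and let $\varepsilon>0$. There are continuous maps $f,g,h$ such that every random vector $X$ with law $\alpha\in\Pp(\Xx)$ satisfies
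\[
W_1\big(\Ff(\alpha),\,T_h\circ\Lambda\circ T_g\circ T_f(X)\big)\le\varepsilon.
\]
\end{thm}

The original construction takes $d=r$, whereas ours reads only the first coordinate of $U$. Our three maps are defined on whole Euclidean spaces, which makes it easy to replace them by fully connected networks (Appendix~\ref{app-nn}).

\begin{proof}
(i) \emph{A finite cover.} Fix $\alpha_0\in\Pp(\Xx)$. By Proposition~\ref{prop-one}, some loop $\gamma$ satisfies $W_1(\Ff(\alpha),\nu_\gamma)<\varepsilon/2$ at $\alpha=\alpha_0$. The left-hand side is continuous in $\alpha$, so the inequality holds on a set of the form~\eqref{eq-nbhd}. The smaller open set $\{\alpha:\|\int\varphi\dd\alpha\|<1\}$ still contains $\alpha_0$. By compactness, finitely many of these smaller sets cover $\Pp(\Xx)$. We obtain pairs $(\varphi_j,\gamma_j)_{j=1}^m$ such that the continuous functions
\[
z_j(\alpha)=\Big\|\int\varphi_j\dd\alpha\Big\|\qquad\text{and}\qquad e_j(\alpha)=W_1(\Ff(\alpha),\nu_{\gamma_j})
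\]
satisfy, for every $\alpha\in\Pp(\Xx)$ and every $j$,
\begin{equation}\label{eq-cover}
\min_i z_i(\alpha)<1,\qquad\text{and}\qquad z_j(\alpha)<2\ \Longrightarrow\ e_j(\alpha)<\varepsilon/2.
\end{equation}
Let $D$ bound all the $e_j$ on the compact space $\Pp(\Xx)$, and choose $\lambda>0$ with $mD\exp(-\lambda)\le\varepsilon/2$.

\smallskip
(ii) \emph{The network.} Let $\Gamma$ be the concatenation of $\gamma_1,\dots,\gamma_m$. For $z\in\RR^m$, define the positive weights $b_j(z)=\exp(-\lambda z_j)/\sum_i\exp(-\lambda z_i)$. Set
\[
f(x,x')=(\varphi_j(x'))_{j=1}^m,\qquad
g(a,a')=(\|a'_j\|)_{j=1}^m,\qquad
h\big((z,u),(z',u')\big)=\Gamma(b(z),u_1),
\]
where $a'_j$ is the group of coordinates of $a'$ corresponding to $\varphi_j$. These maps are continuous, the last one by Remark~\ref{rem-cont}. By Remark~\ref{rem-blocks}, $T_g\circ T_f(X)$ is the deterministic vector $z=(z_j(\alpha))_j$, and the output of the network is $\Gamma(b(z),U_1)$. By Proposition~\ref{prop-mix}, its law is $\sum_jb_j(z)\nu_{\gamma_j}$.

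\smallskip
(iii) \emph{The error.} By~\eqref{eq-cover} there is an index $i$ with $z_i<1$. If $z_j\ge2$, it follows that $b_j(z)\le\exp(-\lambda(z_j-z_i))\le\exp(-\lambda)$. If $z_j<2$, then $e_j(\alpha)<\varepsilon/2$. So~\eqref{eq-convex} gives
\[
W_1\Big(\Ff(\alpha),\sum_jb_j(z)\nu_{\gamma_j}\Big)\le\sum_jb_j(z)\,e_j(\alpha)\le\frac\varepsilon2+mD\exp(-\lambda)\le\varepsilon.\qedhere
\]
\end{proof}

\section{Extensions}\label{sec-ext}

The proof of Theorem~\ref{thm-main} is complete. We record two variants which need no new idea.

\paragraph{Other exponents and unbounded supports.}
Let $1\le p<\infty$, and let $W_p^p$ be the optimal transport cost for $\|y-y'\|^p$. Let $K$ be any set of probability measures on $\RR^q$ which is compact for the convergence in law. Let $\Ff$ be continuous from $K$ to the laws on $\RR^r$ with finite $p$-th moment, equipped with $W_p$. Then Theorem~\ref{thm-main} holds on $K$ with $W_p$ in place of $W_1$.

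Indeed, Proposition~\ref{prop-one} holds for these laws and for $W_p$, because finitely supported measures are $W_p$-dense \citep[Chapter~6]{villani} and trapezoids approximate indicators in $L^p$. Inequality~\eqref{eq-convex} holds for $W_p^p$ by the same coupling. The $\varphi_j$ are bounded, so $T_f$ is defined on $K$. Steps (i)--(iii) now apply with $K$, $W_p^p$ and $\varepsilon^p$ in place of $\Pp(\Xx)$, $W_1$ and $\varepsilon$.

\paragraph{Range of the last block.}
In Theorem~\ref{thm-main}, one can make $h$ take its values in any closed convex set containing $\Yy$, such as the cube used by \citet{debie}. It suffices to compose $h$ with the projection onto that set. This projection is $1$-Lipschitz and fixes $\Yy$, so it does not increase the error. Values in $\Yy$ itself cannot be required in general. For $\Yy=\{0,1\}$ a continuous $\Yy$-valued $h$ is constant, and its output is at distance $1/2$ from $\frac12(\delta_0+\delta_1)$.

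\section*{Conclusion}

The universality of stochastic deep networks follows from the approximation of a single measure and from one finite cover. The test functions of the cover form the first block, the second block scores the sets of the cover, and the third runs through one loop for each set. Since the loops share a base point, this last block is continuous and mixes their laws exactly.

\appendix
\section*{Supplementary}

\section{Fully Connected Networks in Theorem~\ref{thm-main}}\label{app-nn}

Let $\sigma:\RR\to\RR$ be continuous and not a polynomial, and apply it coordinatewise. By \citet{leshno}, every continuous map between Euclidean spaces is a limit, uniformly on compact sets, of networks $x\mapsto C\sigma(Ax+c)$, with matrices $A,C$ and a bias $c$. We check that $f,g,h$ can be taken of this form.

Apply Theorem~\ref{thm-main} with $\varepsilon/2$. The output built in its proof is $H(G(\int\Phi\dd\alpha),U_1)$, where
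\[
\Phi=(\varphi_j)_j,\qquad G(a)=(\|a_j\|)_j,\qquad H(z,t)=\Gamma(b(z),t).
\]
Choose networks $\Phi_k,G_k,H_k$ converging to these maps uniformly on compact sets. Then $\int\Phi_k\dd\alpha\to\int\Phi\dd\alpha$ uniformly in $\alpha\in\Pp(\Xx)$, and all these vectors lie in one closed ball. On that ball $G$ is uniformly continuous and $G_k\to G$ uniformly. Hence $G_k(\int\Phi_k\dd\alpha)\to G(\int\Phi\dd\alpha)$ uniformly in $\alpha$, again within a bounded set. The same argument for $H$ gives
\[
\sup_{\alpha\in\Pp(\Xx),\ t\in[0,1]}\Big\|H_k\Big(G_k\Big(\int\Phi_k\dd\alpha\Big),t\Big)-H\Big(G\Big(\int\Phi\dd\alpha\Big),t\Big)\Big\|\longrightarrow0.
\]
Feeding the same noise to both networks shows that this supremum bounds the $W_1$ distance between their outputs. It is at most $\varepsilon/2$ for large $k$, and the total error is then at most $\varepsilon$.

\end{document}
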